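# Box Embeddings Represent Every DAG in O(n / log n) Dimensions: Optimal Capacity and Precision at Every Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic box embedding encodes a directed graph by thresholding ratios of intersection volumes. Boratko et al. showed that this model expresses every directed acyclic graph (DAG). For $n$ nodes, maximum degree $\Delta$ and depth $D$, they use $O(\Delta\log n)$ dimensions and $O(D\Delta\log^2 n)$ bits per box. We determine the optimal order of both quantities for all $n$ and $\Delta$. The worst-case dimension is $\Theta(\Delta\log(en/\Delta)/\log n)$, the worst-case number of bits per box is $\Theta(\Delta\log(en/\Delta))$, and one embedding with integer coordinates attains both. In particular, every DAG fits in $O(n/\log n)$ dimensions with $O(n)$ bits per box. Dot-product, bilinear and Euclidean models need $\Omega(n)$ parameters per node on almost all DAGs, so boxes are more economical in parameters by a logarithmic factor.

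## 1 Introduction

Taxonomies, ontologies and citation networks are often stored by giving each node a geometric object and reading edges from pairs of objects. In the box model of Vilnis et al. [19], the objects are axis-parallel boxes, and an edge from $i$ to $j$ is predicted when the box of $i$ covers enough of the box of $j$. The cost of such a representation is its dimension together with the precision of its coordinates.

The basic capacity theorem is due to Boratko, Zhang, Monath, Vilnis, Clarkson and McCallum [5, Theorem 2 and Proposition 3]. They take boxes that intersect exactly when the nodes are adjacent, and orient the edges with one more coordinate. The dimension is therefore governed by the *boxicity* of the underlying graph. Worst-case boxicity is now understood: it is $\lfloor n/2\rfloor$ in terms of $n$ [17] and $\Theta(\Delta\log\Delta)$ in terms of $\Delta$ [12]. To do better, one must use the sizes of the intersections as well as their existence.

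We do so and obtain matching upper and lower bounds.

| Construction | Dimension | Bits per box |
|---|---|---|
| Boratko et al. [5] | $O(\Delta\log n)$ | $O(D\Delta\log^2 n)$ |
| [5] combined with [12, 17] | $d=O(\min\{\Delta\log\Delta,\,n\})$ | $O(Dd\log n)$ |
| This work, degree at most $\Delta$ | $\Theta\big(\Delta\log(en/\Delta)/\log n\big)$ | $\Theta(\Delta\log(en/\Delta))$ |
| This work, all DAGs | $\Theta(n/\log n)$ | $\Theta(n)$ |

Our contributions are:

1. A representation of every DAG in sublinear dimension, with the optimal dependence on the maximum degree (Theorem 1).
2. A precision of $O(\log n)$ bits per coordinate in the same representation, whatever the depth (Theorem 1).
3. Matching lower bounds for almost all DAGs, and a separation from vector models (Theorem 2 and Corollary 3).

Section 4 states the results and outlines the construction. Complete proofs are in the appendices.

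## 2 Background

Let $G=(V,E)$ be a DAG on $V=[n]$, with $n\ge2$. Adjacency, degrees, cliques, independent sets and neighborhoods $N(v)$ refer to its underlying undirected graph. For an integer $1\le\Delta\le n$, let $\mathcal D_{n,\Delta}$ be the set of DAGs on $[n]$ with maximum degree at most $\Delta$. Logarithms are natural.

A *box embedding* in dimension $d\ge1$ assigns to each node $i$ a product $\mathrm{Box}(i)\subset\mathbb R^d$ of $d$ bounded intervals of positive length. Its energy is

$$
\mathcal E(i,j)=-\log P(i\mid j)\in[0,\infty],\qquad
P(i\mid j)=\frac{\operatorname{vol}(\mathrm{Box}(i)\cap \mathrm{Box}(j))}{\operatorname{vol}(\mathrm{Box}(j))}.
$$

The embedding *represents* $G$ if there is a threshold $\theta$ such that, for all distinct $i,j$,

$$
(i,j)\in E\iff \mathcal E(i,j)<\theta .
$$

This is the unsmoothed model used in the capacity proof of [5]. Translating or rescaling space does not change the energies, so the boxes can always be placed in the unit cube. Energies add under Cartesian products of embeddings.

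## 3 Related Work

**Boxicity.** The bound in [5] rests on the $O(\Delta\log n)$ boxicity bound of Chandran, Francis and Sivadasan [6]. Scott and Wood [18] obtained $\Delta\log^{1+o(1)}\Delta$, and Groenland, Montgomery, Nenadov and Sauermann [12] obtained the optimal $O(\Delta\log\Delta)$. For degeneracy $k$, the bounds $O(k\log n)$ [1] and $O(k\log\Delta)$ [14] are known. These last two can be smaller than ours on graphs with $k\ll\Delta$. Zhang et al. [21] study the inability of box embeddings to model directed cycles.

**Vector models.** Alon, Frankl and Rödl [2] showed that typical sign matrices have linear sign rank, while sparse ones have sign rank $O(\Delta)$. Chanpuriya et al. [7] applied the latter construction to node embeddings. Gokhale et al. [11] study vector embeddings of reachability relations. Our lower bounds use the counting method of [2].

**Techniques.** We build on several known ideas.

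- Saving a logarithm by tabulating neighborhoods within small blocks goes back to Lupanov. The closest combinatorial precedent is the cover of a bipartite graph by $O(n/\log n)$ disjoint unions of bicliques, due to Pudlák and Rödl [16]; see also [4].
- Our partition of dense graphs adapts the exchange argument of Erdős and Szemerédi [9].
- Our partition of sparse graphs is a weak form of frugal coloring [13].
- Combining two opposite orders on color classes is a familiar device in poset dimension [10, 12].
- Orienting edges by nested intervals is the idea of [5].

## 4 Representational Capacity

Put

$$
\Lambda=\Lambda(n,\Delta)=\frac{\Delta\log(en/\Delta)}{\log n}.
$$

This is increasing in $\Delta\in[1,n]$, so $1\le\Lambda\le n/\log n$. Implied constants are absolute unless stated otherwise.

### 4.1 Optimal Dimension and Precision

**Theorem 1.** *Every $G\in\mathcal D_{n,\Delta}$ is represented by a box embedding in dimension $O(\Lambda)$ whose endpoints are nonnegative integers of size $O(n^8)$. In particular, the embedding uses $O(\Delta\log(en/\Delta))$ bits per box.*

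Neither resource can be reduced by more than a constant factor, even if the other is unlimited.

**Theorem 2.** *There is a constant $c>0$ such that, as $n\to\infty$ and uniformly in $1\le\Delta\le n$:*

1. *all but an $o(1)$ fraction of $\mathcal D_{n,\Delta}$ require dimension greater than $c\Lambda$, even with real endpoints;*
2. *any fixed collection of at most $2^{c\Delta\log(en/\Delta)}$ boxes, in any dimension, can represent only an $o(1)$ fraction of $\mathcal D_{n,\Delta}$.*

### 4.2 Boxes versus Vectors

A *polynomial model* gives each node a vector $w_i\in\mathbb R^k$ and predicts the edge $(i,j)$ when $Q(w_i,w_j)<\theta$. Here $Q$ is a polynomial of bounded degree that does not depend on the graph. Dot products and Euclidean distances between source and target vectors are of this form. So are bilinear scores, after absorbing the matrix into the target vectors.

**Corollary 3.** *Every DAG on $n$ nodes has a box representation with $O(n/\log n)$ parameters per node, each of $O(\log n)$ bits. In a polynomial model, almost all DAGs on $n$ nodes require $\Omega(n)$ real parameters per node, with a constant depending only on the degree of $Q$.*

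### 4.3 Lookup Schemes

To reach dimension $n/\log n$, a typical coordinate must convey about $\log n$ bits about a neighborhood. We split the nodes into classes and let a node spend a constant number of coordinates on a request to a class of its own choice. The choice of class carries the information. The classes are indexed by the points of a projective plane, so that all pairs of classes receive exactly the same background energy.

Number the nodes in topological order, so that $(i,j)\in E$ implies $i<j$. Let $p\ge2$ be a power of two, and fix a projective plane of order $p$ on the point set $[q]$, where $q=p^2+p+1$. It has $q$ lines, each point lies on $p+1$ lines, and any two points lie on exactly one common line.

Take 24 copies of each line and call them *channels*. Write $\ell_t$ for the line of channel $t$. The *level* of node $i$ is $\lceil ip/n\rceil\in[p]$. A clique is *spread* if its nodes have distinct levels.

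**Definition.** A *lookup scheme of order $p$* for $G$ consists of the following.

1. A partition of $V$ into possibly empty classes $C_1,\dots,C_q$, each an independent set or a spread clique. We write $c(u)=z$ if $u\in C_z$.
2. A labeling $\lambda_t:V\to\{0,\dots,n\}$ for each channel $t$.
3. For each channel $t$ and each node $v$ with $c(v)\notin\ell_t$, at most one *request* $(x,y)\in\ell_t\times[n]$.

The score of an ordered pair on channel $t$ is

$$
s_t(v,u)=
\begin{cases}
1-|\lambda_t(u)-y| & \text{if $v$ requests $(x,y)$ on $t$, $c(u)=x$ and $\lambda_t(u)\ne0$},\\
0&\text{otherwise.}
\end{cases}
$$

For all $u,v$ in different classes, the total $S(v,u)=\sum_t s_t(v,u)$ must satisfy

$$
S(v,u)=1\ \text{ if } u\in N(v),\qquad S(v,u)\le0\ \text{ otherwise.}\tag{1}
$$

Theorem 1 splits into a geometric statement, proved in Appendix A, and a combinatorial one, proved in Appendix B.

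**Proposition 4.** *A DAG with a lookup scheme of order $p$ has a box representation in dimension $O(p^2)$ with nonnegative integer endpoints of size $O(n^2p^{12})$.*

**Proposition 5.** *Every $G\in\mathcal D_{n,\Delta}$ has a lookup scheme of order $p$ with $p^2=O(\Lambda)$.*

*Proof of Theorem 1.* Combine the two propositions. Since $p^2=O(\Lambda)=O(n)$, the endpoints are $O(n^8)$. A box has $O(\Lambda)$ endpoints of $O(\log n)$ bits each. $\square$

## 5 Conclusion

In terms of the number of nodes and the maximum degree, box embeddings store DAGs within a constant factor of the information-theoretic minimum, and they do so in the smallest possible order of dimension.

These results concern capacity. Our constants are large, the guaranteed energy margin is inverse polynomial in $n$, and we make no claim that gradient descent finds these embeddings. We leave open whether both bounds of Theorem 1 hold with degeneracy in place of maximum degree.

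## A Proof: Boxes Can Realize Any Lookup Scheme

The main building block is a family of rectangles of nearly equal area.

**Lemma 6.** *Let $L\ge3$ be an integer, $A\subseteq V$ and $f:V\to[-1,1]$. There is a two-dimensional box embedding $R(A,f)$, with integer endpoints in $[-L^2,3L^2]$, whose energy on every pair is within $4/L$ of the nominal energy*

$$
\rho(u,v)=
\begin{cases}
|f(u)-f(v)|&\text{if } u,v\in A,\\
\log L-\min\{f(u),f(v)\}&\text{if exactly one of $u,v$ is in $A$},\\
0&\text{if } u,v\notin A.
\end{cases}
$$

*Proof.* Use the rectangles

$$
\big[0,\lceil Le^{f(u)}\rceil\big]\times\big[0,\lceil L^2e^{-f(u)}\rceil\big]\quad(u\in A),
\qquad
\big[-L^2,\lceil Le^{f(v)}\rceil\big]\times[0,L]\quad(v\notin A).
$$

Note that $L^2e^{-f(u)}\ge L$. Up to a factor in $[1,e^{4/L}]$, every rectangle has area $L^3$, and the intersections in the three cases have areas

$$
L^3e^{-|f(u)-f(v)|},\qquad L^2e^{\min\{f(u),f(v)\}},\qquad L^3 .
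$$

Indeed, each factor is at most $(1+e/L)(1+e/L^2)$, which is at most $e^{4/L}$. Taking logarithms of the ratios proves the claim. $\square$

**Proposition 4 (restated).** *A DAG with a lookup scheme of order $p$ has a box representation in dimension $O(p^2)$ with nonnegative integer endpoints of size $O(n^2p^{12})$.*

*Proof.* Set

$$
\varepsilon=\frac1{96nq^2},\qquad L=\frac{580q}{\varepsilon},\qquad M=288p+4,\qquad\theta_0=M\log L .
$$

The embedding is the product of the factors built in the following four steps.

**Step 1: channels.** Fix a channel $t$ and let $A=\{u:c(u)\in\ell_t\}$. Give every node $w$ an integer $x(w)$ and a vector $a(w)\in[0,n]^3$:

| Node $w$ | $x(w)$ | $a(w)$ |
|---|---|---|
| in $A$, with $\lambda_t(w)\neq0$ | $c(w)$ | $(\lambda_t(w),\lambda_t(w),n-2)$ |
| in $A$, with $\lambda_t(w)=0$ | $c(w)$ | $(n,0,0)$ |
| outside $A$, with request $(x,y)$ | $x$ | $(y,y,0)$ |
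| outside $A$, with no request | $0$ | $(0,0,0)$ |

If $u\in A$, $v\notin A$ and $x(u)=x(v)$, the table gives

$$
\|a(u)-a(v)\|_1=n-2s_t(v,u).\tag{2}
$$

Include the six factors $R(A,f_{k,\pm})$, where

$$
f_{k,\pm}(w)=\varepsilon\big(a_k(w)\pm n\,x(w)\big)\in[-1,1],\qquad k=1,2,3 .
$$

Let $\rho_t$ be the sum of their nominal energies. For two nodes $u,v$, put

$$
\mu_k=\max\{|a_k(u)-a_k(v)|,\ n|x(u)-x(v)|\}.
$$

The identity $|\alpha+\beta|+|\alpha-\beta|=2\max\{|\alpha|,|\beta|\}$ gives

$$
\sum_\pm|f_{k,\pm}(u)-f_{k,\pm}(v)|=2\varepsilon\mu_k,
\qquad
\sum_\pm\min\{f_{k,\pm}(u),f_{k,\pm}(v)\}=\varepsilon\big(a_k(u)+a_k(v)-\mu_k\big).
$$

If $x(u)\ne x(v)$, then $\mu_k=n|x(u)-x(v)|$. Otherwise $\sum_k\mu_k=\|a(u)-a(v)\|_1$. So for $u\in A$ and $v\notin A$, equation (2) yields

$$
\rho_t(u,v)=6\log L+\varepsilon\Big(-\|a(u)\|_1-\|a(v)\|_1+3n|c(u)-x(v)|+n\mathbf 1[c(u)=x(v)]-2s_t(v,u)\Big).
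$$

For $u,v\in A$, we have $\rho_t(u,v)=6\varepsilon n|c(u)-c(v)|$ if the classes differ, and $\rho_t(u,v)\le6\varepsilon n$ if they agree. For $u,v\notin A$, we have $\rho_t(u,v)=0$.

For nodes in different classes, every term except the score depends on at least one of the two nodes only through its class. To record this, define for a node $w$ and a point $z$

$$
F_t(w,z)=
\begin{cases}
3n|z-c(w)|&w\in A,\ z\in\ell_t,\\
-\|a(w)\|_1&w\in A,\ z\notin\ell_t,\\
-\|a(w)\|_1+3n|z-x(w)|+n\mathbf 1[z=x(w)]&w\notin A,\ z\in\ell_t,\\
0&w\notin A,\ z\notin\ell_t .
\end{cases}
$$

Then $|F_t|\le4nq$. There are $24q$ channels, so $F=\sum_tF_t$ satisfies $\varepsilon|F|\le1$.

Given two distinct points, exactly $2p$ lines, and hence $48p$ channels, contain just one of them. Therefore, whenever $c(u)\ne c(v)$,

$$
\sum_t\rho_t(u,v)=288p\log L+\varepsilon\big(F(u,c(v))+F(v,c(u))\big)-2\varepsilon\big(S(u,v)+S(v,u)\big).\tag{3}
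$$

If $c(u)=c(v)$, the sum is at most $24(p+1)\cdot6\varepsilon n\le1$.

**Step 2: cancellation.** One factor per class removes the $F$ terms of all channels at once. For each point $z$, include $R(C_z,f)$ with $f=1$ on $C_z$ and $f(w)=\varepsilon F(w,z)$ elsewhere. These factors have nominal energy zero on pairs in the same class. On a pair in different classes, their nominal energies sum to

$$
2\log L-\varepsilon\big(F(u,c(v))+F(v,c(u))\big).\tag{4}
$$

**Step 3: pairs inside a class.** For each point $z$, include one more two-dimensional factor. Nodes outside $C_z$ receive $[0,L]\times[0,1]$. If $C_z$ is independent, each $u\in C_z$ receives $[u-1,u]\times[0,L]$. Otherwise every node of $C_z$ receives $[0,1]\times[0,L]$.

Since $L\ge n$, these factors add exactly $2\log L$ to pairs in different classes. They add $\infty$ to pairs in an independent class, and $0$ to pairs in a clique class.

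Let $\mathcal E_0$ be the true energy after Steps 1–3. We have applied Lemma 6 exactly $145q$ times, for a total error of at most $580q/L=\varepsilon$. By (1), (3) and (4), distinct nodes $u,v$ satisfy:

| Pair | $\mathcal E_0(u,v)$ |
|---|---|
| different classes, adjacent | in $[\theta_0-5\varepsilon,\ \theta_0-3\varepsilon]$ |
| different classes, nonadjacent | at least $\theta_0-\varepsilon$ |
| same class, adjacent | in $[0,2]$ |
| same class, nonadjacent | $\infty$ |

**Step 4: orientation.** Consider a coordinate with intervals $[0,h(i)]$, where $h$ is positive and nonincreasing. For $i<j$, it adds $0$ to the energy of $(i,j)$ and $\log(h(i)/h(j))\ge0$ to the energy of $(j,i)$.

Include one such coordinate with $h(i)=n+1-i$. It adds at least $\log\frac n{n-1}\ge\frac1n\ge4\varepsilon$ to every backward pair.

Also, for each $b\in[p-1]$, include $M$ coordinates with $h=L$ on levels at most $b$ and $h=1$ on the other levels. These add at least $\theta_0$ to every backward pair whose nodes have different levels.

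**Verification.** Take $\theta=\theta_0-2\varepsilon$, which exceeds $2$. A nonadjacent pair has energy at least $\theta_0-\varepsilon>\theta$ in both directions.

Now let $i<j$ be adjacent, so that $(i,j)\in E$. Then $\mathcal E(i,j)=\mathcal E_0(i,j)<\theta$. If the classes of $i$ and $j$ differ, then

$$
\mathcal E(j,i)\ge\theta_0-5\varepsilon+4\varepsilon>\theta .
$$

If the classes agree, the common class is a spread clique. The levels of $i$ and $j$ then differ, so $\mathcal E(j,i)\ge\theta_0>\theta$. Thus the embedding represents $G$.

Its dimension is $2\cdot146q+1+(p-1)M=O(p^2)$. After translation, all endpoints are integers in $[0,4L^2]$, and $L=O(np^6)$. $\square$

## B Existence of Lookup Schemes

We use two standard probabilistic tools [3].

- **Chernoff bounds.** Let $Z$ be a sum of independent variables in $[0,\beta]$. If $\mathbb EZ\ge\mu$, then $\Pr[Z\le\mu/2]\le e^{-\mu/(8\beta)}$. If $\mathbb EZ\le\mu$, then $\Pr[Z\ge2\mu]\le e^{-\mu/(3\beta)}$.
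- **Local lemma.** Suppose each of finitely many events has probability at most $\pi$ and is mutually independent of all but at most $k$ others. If $e\pi(k+1)\le1$, then with positive probability none occurs.

We also use $\sum_{j\le r}\binom sj\le(es/r)^r$ for $1\le r\le s$. Throughout, $p_0$ is a sufficiently large absolute constant.

### B.1 Assigning Requests to Channels

Suppose the classes have been chosen. Suppose also that, for each $v$, the set $N(v)\setminus C_{c(v)}$ has been partitioned into nonempty *pieces*, each contained in one class. A labeling $\lambda$ *serves* a piece $X\subseteq C_z$ of $v$ if

- $X=\{u\in C_z:\lambda(u)=y\}$ for some $y\ne0$, and
- $\lambda$ vanishes on $(N(v)\cap C_z)\setminus X$.

A labeling serves at most one piece of $v$ in each class.

**Lemma 7.** *Let $p\ge p_0$, let every class be independent or a spread clique, and let every node have at most $p^2$ pieces. Suppose a random labeling $\lambda:V\to\{0,\dots,n\}$ has the following properties.*

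*(a) Its restrictions to the classes are independent.*

*(b) It serves each piece of each node with probability at least $p^{-1/2}$.*

*(c) For each $v$, the record of which pieces of $v$ are served is independent of the joint record of all other nodes, apart from at most $p^4$ of them.*

*Then $G$ has a lookup scheme of order $p$.*

*Proof.* Let the labelings $\lambda_t$ be independent copies of $\lambda$. Fix $v$, and let $\pi_X$ be the probability that $\lambda$ serves its piece $X$. Within a class these events are disjoint, so by (b) a class contains at most $\sqrt p$ pieces of $v$.

Call a line *light* if it avoids $c(v)$ and its classes contain at most $3p$ pieces of $v$ in total. Every point $z\ne c(v)$ lies on at least $p/2$ light lines. Indeed, the $p+1$ lines through $z$ partition the other points. At most $p/2$ of them carry more than $2p$ pieces outside $C_z$, and one passes through $c(v)$.

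For a piece $X\subseteq C_z$ and a channel $t$, define

$$
\omega(X,t)=
\begin{cases}
1/(6p\,\pi_X)&\text{if $\ell_t$ is light, $z\in\ell_t$ and $\lambda_t$ serves $X$},\\
0&\text{otherwise.}
\end{cases}
$$

All weights are at most $\beta=1/(6\sqrt p)$.

For fixed $X$, the sum $\sum_t\omega(X,t)$ has independent terms and mean at least $24\cdot\frac p2\cdot\frac1{6p}=2$. For fixed $t$, the sum $\sum_X\omega(X,t)$ has mean at most $3p/(6p)=1/2$. When its terms are grouped by class, the groups are independent by (a). Each group lies in $[0,\beta]$, because at most one piece in a class is served.

By the Chernoff bounds, the inequalities

$$
\sum_t\omega(X,t)\ge1\ \text{ for all }X,\qquad\sum_X\omega(X,t)\le1\ \text{ for all }t\tag{5}
$$

hold except with probability at most $(p^2+24q)e^{-\sqrt p}$. By (c), this failure event is mutually independent of those of all but $p^4$ other nodes. For $p\ge p_0$, the local lemma gives labelings for which (5) holds at every node.

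Fix these labelings and a node $v$. By (5), any $k$ pieces of $v$ send total weight at least $k$, so they send positive weight to at least $k$ channels. Hall's theorem assigns the pieces to distinct channels along pairs of positive weight.

If $X\subseteq C_z$ is assigned to $t$, let $v$ request $(z,y)$ on $t$, where $y$ is the common label of $X$. This is allowed because $z\in\ell_t$ and $c(v)\notin\ell_t$. The score $s_t(v,\cdot)$ is $1$ on $X$, is $0$ on all other neighbors of $v$, and is at most $0$ on nonneighbors. Summing over the pieces gives (1). $\square$

### B.2 Sparse Graphs

**Lemma 8.** *If $p\ge p_0$ is a power of two and $p^2\ge11\Delta$, then every $G\in\mathcal D_{n,\Delta}$ has a lookup scheme of order $p$.*

*Proof.* Put $r=\lfloor\sqrt p/3\rfloor$ and $g=\lfloor p^2/(r+1)\rfloor$, so that $g(r+1)\ge p^2/2$. Place the nodes independently and uniformly into $g$ groups. The probability that a given node has more than $r$ neighbors in some group is at most

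$$
g\binom\Delta{r+1}g^{-(r+1)}\le p^2\left(\frac{2e\Delta}{p^2}\right)^{r+1}\le p^2\,2^{-(r+1)} .
$$

The event for $v$ depends only on the choices in $N(v)$, so it is mutually independent of all but $\Delta^2\le p^4$ others. By the local lemma, some placement avoids all these events.

Each group now induces a graph of maximum degree at most $r$, and so splits into $r+1$ independent sets. This gives at most $p^2\le q$ independent classes, and every node has at most $r$ neighbors in each class.

Take all pieces to be singletons, so each node has at most $\Delta\le p^2$ pieces. Independently for each $u$, put $\lambda(u)=u$ with probability $1/r$, and $\lambda(u)=0$ otherwise. Property (a) is immediate.

The piece $\{u\}$ of $v$ is served exactly when $u$ is the only node of $N(v)\cap C_{c(u)}$ with a nonzero label. This has probability at least

$$
\frac1r\Big(1-\frac1r\Big)^{r-1}\ge\frac1{er}\ge p^{-1/2},
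$$

which gives (b). The record of $v$ depends only on the labels in $N(v)$, which gives (c). Apply Lemma 7. $\square$

### B.3 Dense Graphs

For large $\Delta$, each request has to account for several neighbors. We also need fewer classes than a proper coloring can guarantee, which is why cliques are allowed.

**Lemma 9.** *If $n$ is sufficiently large and $en/\Delta\le n^{1/50}$, then every $G\in\mathcal D_{n,\Delta}$ has a lookup scheme of order $p$ with $p^2=O(\Lambda)$.*

*Proof.* Put

$$
\kappa=\frac n\Delta,\qquad
r=\left\lfloor\frac{\log n}{50\log(e\kappa)}\right\rfloor\ge1,\qquad
s=\lceil\kappa r\rceil,\qquad
m=\left\lceil\frac\Delta r\right\rceil .
$$

Then $\kappa r\le(e\kappa)^r\le n^{0.02}$ and $r\le s\le2\kappa r$. Consequently

$$
n^{0.98}\le m\le200\Lambda,\qquad \frac ns\le m,\qquad
\Big(\frac{es}r\Big)^r\le(e\kappa)^{2r}\le n^{0.04}.\tag{6}
$$

Let $p$ be the least power of two with $p^2\ge4m$. Then $p^2=O(\Lambda)$ and $p\ge n^{0.49}$. Each level has at most $\lceil n/p\rceil\le2n^{0.51}$ nodes.

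**Choosing the classes.** Remove spread cliques of size $s$, one at a time, until none remains. Among the remaining nodes, choose disjoint, possibly empty, independent sets $I_1,\dots,I_m$ whose union is as large as possible. Let $U$ be the set of nodes still uncovered. We claim that $|U|\le m$.

Suppose that $|U|>m$. Writing $e(I,U)$ for the number of edges between $I$ and $U$, we have

$$
\sum_{a=1}^m\left(\frac{|I_a|}s+\frac{e(I_a,U)}{r|U|}\right)\le\frac ns+\frac\Delta r\le2m .
$$

So some $I=I_a$ satisfies $|I|\le2s$ and $e(I,U)\le2r|U|$. At least half of the nodes of $U$ then have at most $4r$ neighbors in $I$. By (6), the number of possible neighborhoods in $I$ for these nodes is at most

$$
\sum_{j\le4r}\binom{4s}j\le\Big(\frac{es}r\Big)^{4r}\le n^{0.16}.
$$

Hence at least $n^{0.82}/2$ nodes of $U$ have the same neighborhood $Y$ in $I$, with $|Y|\le4r$. Keeping one of them from each level that they meet, we obtain a set $U'$ of at least $n^{0.31}/4$ nodes with distinct levels.

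Every clique in $U'$ is spread, so $U'$ has no clique of size $s$. By the Erdős–Szekeres bound [8], a graph on at least $\binom{4r+s-1}{4r}$ nodes has a clique of size $s$ or an independent set of size $4r+1$. For large $n$,

$$
\binom{4r+s-1}{4r}\le\big(e(1+\kappa/2)\big)^{4r}\le(e\kappa)^{8r}\le n^{0.16}\le|U'| .
$$

So $U'$ contains an independent set $J$ of size $4r+1$. The set $(I\setminus Y)\cup J$ is independent, disjoint from the other chosen sets, and larger than $I$. This contradicts maximality and proves the claim.

Cut each $I_a$ into sets of size $s$ and at most one smaller set. Take these sets, the removed cliques, and the singletons of $U$ as the classes. All have size at most $s$. There are at most $n/s\le m$ cliques and full sets, at most $m$ smaller sets, and at most $m$ singletons. The total is at most $3m\le q$.

**Choosing the pieces and labels.** For each $v$ and each $z\ne c(v)$, split $N(v)\cap C_z$ into as few pieces of size at most $r$ as possible. Then $v$ has at most $\Delta/r+3m\le4m\le p^2$ pieces.

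Independently in each class, choose a uniformly random subset of size at most $r$. Label its nodes $1$ and the rest of the class $0$. Property (a) holds by construction. A piece is served whenever it is the chosen subset. By (6), this has probability at least $n^{-0.04}\ge p^{-1/2}$, which gives (b). Property (c) holds because $n\le p^4$. Apply Lemma 7. $\square$

*Proof of Proposition 5.* Use Lemma 9 when it applies. Otherwise, either $n$ is bounded by an absolute constant or $\log(en/\Delta)>\frac1{50}\log n$. In both cases $\Delta=O(\Lambda)$. Lemma 8, with the least permitted $p$, then gives $p^2=O(\Delta)=O(\Lambda)$. $\square$

## C Lower Bounds

We use Warren's theorem in the form that allows zero signs [15, 20]. If $m\ge k$, then $m$ real polynomials of degree at most $g\ge1$ in $k$ variables have at most $(8egm/k)^k$ sign patterns in $\{-,0,+\}^m$. The weaker bound $(8egm)^k$ holds for all $m\ge1$, since there are at most $3^k$ patterns when $m<k$.

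*Proof of Theorem 2.* Write $H=\Delta\log(en/\Delta)=\Lambda\log n$, so that $H\ge\log n$. We first show that, for large $n$,

$$
|\mathcal D_{n,\Delta}|\ge e^{nH/200}.\tag{7}
$$

Suppose that $\Delta\le n/4$, and let $b=\lfloor n/(2\Delta)\rfloor$. Then $b\ge2$, $b\ge n/(4\Delta)$ and $en/\Delta\le4eb\le b^5$. Fix $\Delta$ left blocks and $\Delta$ right blocks, all disjoint and of size $b$. Between each left block and each right block, choose a perfect matching directed to the right. This gives $(b!)^{\Delta^2}$ members of $\mathcal D_{n,\Delta}$, and

$$
\Delta^2\log(b!)\ge\tfrac12\Delta^2\,b\log b\ge\frac{nH}{40}.
$$

If $\Delta>n/4$, use the same construction with degree $\lfloor n/4\rfloor\ge n/5$. It gives at least $e^{n^2/200}$ DAGs, and $H\le n$. This proves (7).

Next we count the graphs represented in dimension $d$, where $1\le d\le n$. Smaller dimensions are included, since we can pad with identical intervals. In each coordinate, sort the $2n$ endpoints, breaking ties arbitrarily. There are at most $(2n)^{2nd}$ outcomes.

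Once the orders are fixed, each overlap length is either zero or a fixed difference of two endpoints. The graph is then determined by the signs of the $n(n-1)$ polynomials

$$
\operatorname{vol}(\mathrm{Box}(i)\cap\mathrm{Box}(j))-\tau\operatorname{vol}(\mathrm{Box}(j)),\qquad \tau=e^{-\theta}.
$$

These have degree at most $d+1$ in the $2nd$ endpoints and $\tau$. The number of represented graphs is therefore at most

$$
(2n)^{2nd}\big(8e(d+1)n^2\big)^{2nd+1}\le e^{Cnd\log n}
$$

for an absolute constant $C$. If $d\le c\Lambda$ and $c$ is small enough, this is at most $e^{nH/400}$. Comparison with (7) proves part 1.

For part 2, a collection of at most $2^{cH}$ boxes allows at most $2^{cnH}$ assignments to the nodes. As the threshold varies, each assignment gives at most $n^2$ graphs. For small $c$, the total $n^2\,2^{cnH}$ is $o(e^{nH/200})$. $\square$

*Proof of Corollary 3.* The statement about boxes is Theorem 1 with $\Delta=n$.

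For polynomial models we follow [2]. Let $Q$ have degree at most $g\ge1$, and suppose $1\le k\le\delta n$ for a small constant $\delta>0$. The graph is determined by the signs of $n(n-1)$ polynomials in $nk+1\le2\delta n^2$ variables. The function $x\mapsto(8egn^2/x)^x$ is increasing for $0<x\le n^2$, so Warren's theorem allows at most $(4eg/\delta)^{2\delta n^2}$ graphs. If $\delta$ is small enough in terms of $g$, this is at most $2^{n^2/4}$. There are at least $2^{n(n-1)/2}$ DAGs on $[n]$, so the model represents a vanishing fraction of them. $\square$
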